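# Kernelized Normalizing Constant Estimation in High Dimensions: The Exponent of the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how the dimension $d$ limits the estimation of $\int_{[0,1]^d}e^{-\lambda f(x)}dx$ from noisy queries, when $f$ has bounded norm in a Matérn-$\nu$ reproducing kernel Hilbert space (RKHS) with length scale proportional to $\sqrt d$. For $\lambda=d^a$ with $a>1$, we show that the minimax number of queries is $\exp(d^{\kappa+o(1)})$, where
$$\kappa=\min\Big\{\frac{2(a-1)}{\min\{\nu,1\}},\ \frac{2a}{\nu+2},\ 1\Big\}.$$
When $\lambda$ is at most a small multiple of $d$, polynomial time suffices. Just above this threshold, smoothness beyond $\nu=1$ does not improve the exponent. We prove this by placing a low-temperature spin system in the RKHS and hiding a bump at one of its ground states.

## 1 Introduction

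Normalizing constants (NC) arise as model evidence in statistics and as partition functions in physics, often in many dimensions. Cai and Scarlett (2024) studied the estimation of $Z=\int e^{-\lambda f}$ for a black-box function in a Matérn RKHS. They showed that the problem resembles Bayesian quadrature (BQ) for small $\lambda$ and Bayesian optimization (BO) for large $\lambda$.

Their bounds treat $d$ as a constant, but the two ends of this bridge depend on $d$ very differently. Monte Carlo solves BQ at a dimension-free cost, while accurate BO takes exponentially many queries. We ask how far the hidden dependence on $d$ can be improved at each temperature in between.

We scale the length scale with the diameter $\sqrt d$ of the domain, as recommended for high-dimensional BO by Hvarfner, Hellsten and Nardi (2024). Writing $N$ for the minimax number of queries, our findings are as follows (see also Table 1):

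- When $\lambda$ is at most a small multiple of $d$, $N$ is polynomial in $d$. When $\lambda/d\to\infty$, it is superpolynomial. Both statements also cover the squared exponential (SE) kernel.
- When $\lambda=d^a$ with $1<a<1+\nu/2$, $N$ is a stretched exponential, and our lower and upper bounds on its exponent match. For $\nu>1$ this range has two phases, and the exponent in the first does not involve $\nu$.
- When $a\ge1+\nu/2$, $N$ is at least exponential in $d$.

| Smoothness | Range of $a$, for $\lambda=d^a$ | $\log N$ |
|---|---|---|
| any $\nu$ | $a<1$ | $O(\log d)$ |
| $\nu\le1$ | $1<a\le1+\frac\nu2$ | $d^{2(a-1)/\nu+o(1)}$ |
| $\nu>1$ | $1<a\le\frac{\nu+2}{\nu+1}$ | $d^{2(a-1)+o(1)}$ |
| $\nu>1$ | $\frac{\nu+2}{\nu+1}\le a\le1+\frac\nu2$ | $d^{2a/(\nu+2)+o(1)}$ |
| any $\nu$ | $a\ge1+\frac\nu2$ | $d^{1+o(1)}$ |

*Table 1: Consequences of Theorems 1, 3 and 4 for constant noise and constant relative error.*

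## 2 Related Work

**Kernelized NC estimation.** The closest work is Cai and Scarlett (2024). At constant accuracy, their lower bounds on the number of queries are at most quadratic in $\lambda$. Their upper bounds first approximate $f$ uniformly to accuracy $O(1/\lambda)$, which can be exponentially wasteful (Appendix C). We retain their two-batch structure and Gaussian bias correction, and replace the first batch.

**Non-log-concave sampling.** Holzmüller and Bach (2025) give rates for $C^m$ classes, with constants depending on $d$. They also bound the distance between the optimum and the free energy by $d/\lambda$ times a logarithm. The same comparison underlies our lower bound for $\nu\le1$, but it gives a suboptimal exponent for $\nu>1$. Polynomial bounds in $d$ are known under log-concavity (Ge, Lee and Lu 2020), which we do not assume.

**Bayesian optimization and kernel learning.** Our change-of-measure argument follows Scarlett, Bogunovic and Cevher (2017). Our variance bound uses the information gain method of Srinivas et al. (2010), with the finite-rank splitting of Vakili, Khezeli and Picheny (2021). Chen, Long and Wu (2023) give dimension-explicit spectral bounds for uniform learning in an RKHS. These works do not treat normalizing constants.

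**Mean-field approximation.** Approximating Gibbs measures by product measures is classical; for quantitative results see Chatterjee and Dembo (2016), Jain, Koehler and Risteski (2019), and Lacker, Mukherjee and Yeung (2022). Our polynomial-time method is standard coordinate-ascent variational inference followed by importance sampling. The new ingredient is a moment bound for RKHS functions, which may be non-differentiable. Its proof uses the Hoeffding decomposition and the tensorization argument of Bonami (1970).

## 3 Problem Setup

A kernel on $[0,1]^d$ is a *Gaussian mixture* if it is an average of SE kernels $e^{-s|x-x'|^2/2}$ over a probability distribution on $s>0$. The SE and rational quadratic kernels are examples. So is the Matérn-$\nu$ kernel with length scale $l$:
$$k(x,x')=\mathbb E\exp\Big(-\frac{\nu|x-x'|^2}{2l^2G}\Big),\qquad G\sim\mathrm{Gamma}(\nu,1).$$
Unless stated otherwise, we use this kernel with $l=l_0\sqrt d$. Constant $l$ is treated in Appendix C.

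Let $\mathcal H(B)$ be the RKHS ball of radius $B$. A query at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. For $\epsilon\in(0,\frac12]$, let $N$ be the least $T$ such that some adaptive randomized algorithm, making at most $T$ queries, achieves
$$\mathbb P\big(|\hat Z/Z(f)-1|\le\epsilon\big)\ge\tfrac34\quad\text{for all }f\in\mathcal H(B),\qquad Z(f)=\int_{[0,1]^d}e^{-\lambda f(x)}dx.$$

We assume $1\le\lambda B\le d^A$ for an arbitrary fixed $A$. Positive constants $c,C$ may change between occurrences. They may depend on $\nu,B,l_0,A$, but not on $d,\lambda,\sigma,\epsilon$. Put $\alpha=\min\{\nu,1\}$, $K=\lambda/d$, and
$$\Psi=\min\big\{K^{2/\alpha},\ \lambda^{2/(\nu+2)},\ d\big\},\qquad \Psi_-=\min\big\{(K/\log d)^{2/\alpha},\ \lambda^{2/(\nu+2)},\ d\big\}.$$

## 4 Lower Bounds

We begin with the algorithm-independent results, which are proved in Appendix A.

**Theorem 1 (Matérn Lower Bound).** *If $\Psi_-\ge C$, then $N\ge\sigma^2e^{c\Psi_-}$. Under the same condition, every deterministic algorithm with noiseless queries needs at least $\lambda^{-2}e^{c\Psi_-}$ queries.*

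The proof hides a bump at a vertex of the cube. A bump of relative width $j^{-1/2}$ can have height of order $j^{-\nu/2}$ while taking about $2^j$ queries to detect. There are two ways to make it affect $Z$:

- On a flat background, the bump must make up for its volume $j^{-\Theta(d)}$. This allows $j\approx K^{2/\nu}$, which is optimal for $\nu\le1$.
- For $\nu>1$, we first add a background function that concentrates the Gibbs measure near $2^{8j}$ vertices. This is possible up to $j\approx K^2$. The bump then needs only $\lambda j^{-\nu/2}\gtrsim j$, which allows $j\approx\lambda^{2/(\nu+2)}$.

The first construction applies to other kernels as well.

**Theorem 2 (General Lower Bound).** *Let $k(x,x')=\mathbb E\,e^{-S|x-x'|^2/(2d)}$, where the law of $S>0$ does not depend on $d$. For every integer $j\ge1$ there is $K_j$, independent of $d$, such that $\lambda B\ge K_jd$ implies $N\ge(\sigma/B)^2(d/2j)^{j/2}$.*

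## 5 Upper Bounds

Write $p_g\propto e^{-\lambda g}$ for the Gibbs distribution of $g$. Algorithm 1 learns the averages of $f$ under Gibbs distributions. In high dimensions these distributions cannot resolve fine spatial scales, so their averages are much cheaper to learn than point values.

> **Algorithm 1: Two-batch estimation using Gibbs averages**
>
> 1. Greedily choose $p_1,\dots,p_M$ from $\{p_g:g\in\mathcal H(3B)\}$, each approximately maximizing the Gaussian process posterior variance of $\int f\,dp$.
> 2. Estimate each $\int f\,dp_t$ by querying points drawn from $p_t$.
> 3. Choose $\hat f\in\mathcal H(B)$ consistent with these estimates.
> 4. Estimate $Z$ by importance sampling from $p_{\hat f}$, averaging $\lceil1+\lambda^2\sigma^2\rceil$ queries at each sampled point.

The parameter choices and proofs are in Appendix B.

**Theorem 3 (Matérn Upper Bound).** *For $d\ge C$, Algorithm 1 gives*
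$$N\le(1+\sigma^2)\,\epsilon^{-2}\exp\big(C(1+\Psi)\log^3d\big).$$

This result counts queries only. At high temperature, a different first batch is also computationally efficient.

**Theorem 4 (Polynomial Upper Bound).** *There are absolute constants $c_0,C$ such that, for every Gaussian mixture kernel with any length scale, $\lambda B\le c_0d$ implies*
$$N\le C(1+\lambda^2\sigma^2)(d^C+\epsilon^{-2}).$$
*The algorithm does not need to know the kernel, and uses $\mathrm{poly}(d)$ real operations per query.*

For fixed $\sigma>0$ and $d^{-A}\le\epsilon\le\frac12$, the bounds compare as follows:

- For $\lambda=d^a$ with $a>1$, both $\Psi$ and $\Psi_-$ equal $d^{\kappa+o(1)}$. Theorems 1 and 3 therefore give $\log N=d^{\kappa+o(1)}$, with $\kappa$ as in the abstract.
- By Theorems 2 and 4, the largest $\lambda$ that a fixed, sufficiently large polynomial budget can handle is $\Theta(d)$.
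- Suppose an algorithm guarantees error $H\lambda\sigma T^{-1/2}$ for all $T\ge T_0$, which is the optimal noisy rate of Cai and Scarlett. For $a>1$, it must have $\max\{H,T_0\}\ge\exp(d^{\kappa-o(1)})$.

## 6 Conclusion

We have determined the dimension exponent of noisy Matérn NC estimation for every smoothness and every polynomial inverse temperature. Our bounds on $\log N$ still differ by powers of $\log d$. When $\lambda/d$ is a large constant, our upper bound is only quasi-polynomial. The lower bounds also leave open the case of randomized algorithms with exactly noiseless queries.

---

# Appendix

**Conventions.** Replacing $(f,\lambda,\sigma)$ by $(-f/B,\lambda B,\sigma/B)$, we take $B=1$ and reverse the sign in the exponent. The map $u=(2x-\mathbf 1)/\sqrt d$ sends the domain to $Q=[-d^{-1/2},d^{-1/2}]^d$, whose vertices are unit vectors. Let $\mu$ be the uniform probability measure on $Q$. All densities are relative to $\mu$, so $Z(f)=\int e^{\lambda f}d\mu$ and $p_f=e^{\lambda f}/Z(f)$.

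For $u\in Q$ and $r\le2$, the closed Euclidean ball satisfies
$$(r/2)^d\le\mu(\mathbb B(u,r))\le(3r)^d.\tag{1}$$
The lower bound holds because the ball contains $(1-\frac r2)u+\frac r2Q$. The upper bound holds because the unit ball has volume at most $(2\pi e/d)^{d/2}$.

Write $k(u,v)=\int e^{-s|u-v|^2/2}\varrho(ds)$. For the Matérn kernel, $\varrho$ is the law of $\theta/G$ with $\theta=\nu d/(4l^2)$, so its density is proportional to $s^{-\nu-1}e^{-\theta/s}$. When $l=l_0\sqrt d$, $\theta$ is constant, and
$$cs^{-\nu}\le\varrho([s,2s])\le\varrho([s,\infty))\le Cs^{-\nu}\qquad(s\ge1).\tag{2}$$

Expanding $e^{s\langle u,v\rangle}$ gives the unit-norm feature map
$$\Phi(u)=\Big(e^{-s|u|^2/2}\sqrt{s^i/i!}\;u^{\otimes i}\Big)_{s>0,\ i\ge0}\in L^2\Big(\varrho;\bigoplus_{i\ge0}(\mathbb R^d)^{\otimes i}\Big).$$
The RKHS unit ball consists of the functions $f_w=\langle w,\Phi(\cdot)\rangle$ with $\|w\|\le1$. The component of $\Phi(u)$ at scale $s$ and degree $i$ has squared norm $\mathbb P(\mathrm{Poi}(s|u|^2)=i)$.

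## A Proofs of Lower Bounds

### A.1 Function Class Construction

Split the coordinates into $m\le d$ blocks with sizes $d_b\in\{\lfloor d/m\rfloor,\lceil d/m\rceil\}$. Let $\mathcal C_m$ be the set of $2^m$ vertices of $Q$ that are constant on each block.

Fix an integer $j\ge1$ and an interval $I\subset(0,s_1]$ with $\varrho(I)>0$. Let $\Pi$ project onto the components with $s\in I$ and $i\ge j$. For a vertex $v$, define the unit vector
$$g_v=\frac{\Pi\Phi(v)}\eta,\qquad\eta^2=\int_I\mathbb P(\mathrm{Poi}(s)\ge j)\,\varrho(ds).$$

**Lemma 1 (Bumps).** *For independent uniform $v,v'\in\mathcal C_m$, we have $\mathbb E\langle g_v,g_{v'}\rangle^2\le(2j/m)^j$. Moreover, $f_{g_v}(u)\ge\eta-\sqrt{s_1\varrho(I)}\,|u-v|$.*

*Proof.* Only degrees at least $j$ occur, so $|\langle g_v,g_{v'}\rangle|\le|\langle v,v'\rangle|^j$. The variable $\langle v,v'\rangle$ is a Rademacher sum with variance $\sum_b(d_b/d)^2\le2/m$. Its $2j$-th moment is at most $(2j-1)!!\,(2/m)^j\le(2j/m)^j$.

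For the second claim, $f_{g_v}(v)=\eta$, and
$$\|\Pi(\Phi(u)-\Phi(v))\|^2\le\int_I2\big(1-e^{-s|u-v|^2/2}\big)\varrho(ds)\le s_1\varrho(I)|u-v|^2.\qquad\square$$

For the Matérn kernel, take $I=[2j,4j]$. Cantelli's inequality gives $\mathbb P(\mathrm{Poi}(s)<j)\le s/(s+(s/2+1)^2)\le\frac13$ on $I$, so $\eta^2\ge\frac23\varrho(I)$. By (2),
$$f_{g_v}\ge\big(\sqrt{2/3}-\tfrac12\big)\sqrt{\varrho(I)}\ge c_1j^{-\nu/2}\quad\text{on }\mathbb B\big(v,\tfrac1{4\sqrt j}\big).\tag{3}$$

Next we construct the background function. Its radial term pushes every coordinate to an endpoint. Its quadratic term makes each block a Curie–Weiss ferromagnet.

**Lemma 2 (Wells).** *If $d\ge C$ and $1\le m\le\min\{d,\ c(K/\log d)^2\}$, there is $w_0$ with $\|w_0\|\le\frac12$ whose Gibbs measure gives mass at least $2^{-m-1}$ to $\mathbb B(v,\frac1{2\sqrt m})$ for every $v\in\mathcal C_m$.*

*Proof.* Let $P$ be the orthogonal projection of $\mathbb R^d$ onto the block-constant vectors. Define
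$$f_0(u)=\tfrac14\phi(|u|^2)\big(\delta|Pu|^2-1\big),\qquad\phi(r)=\int_1^2e^{-sr/2}\varrho(ds),\qquad\delta=\frac1{20\sqrt m}.$$
Then $f_0=f_{w_0}$, where $w_0$ is supported on $s\in[1,2]$, with degree-0 component $-\frac14$ and degree-2 component $\sqrt2\delta P/(4s)$. Since $P$ has Frobenius norm $\sqrt m$, we have $\|w_0\|^2\le(1+2\delta^2m)/16\le\frac14$.

On $[0,1]$, we have $\phi_0:=\phi(1)\le\phi\le1$ and $\phi/2\le-\phi'\le\phi$. Put $\xi=\sqrt d\,u$ and $\tau=1/(2\sqrt m)$. Let $M_b$ be the mean of $\xi$ on block $b$, so that $|Pu|^2=d^{-1}\sum_bd_bM_b^2$.

*Step 1: the magnitudes are close to one.* For $i$ in block $b$,
$$\frac{\partial(\lambda f_0)}{\partial\xi_i}=\frac K2\Big[-\phi'(|u|^2)\big(1-\delta|Pu|^2\big)\xi_i+\delta\phi(|u|^2)M_b\Big].$$
Condition on the other coordinates and on the sign of $\xi_i$. Let $U(t)$ denote $\lambda f_0$ as a function of $t=|\xi_i|$. Then $|U'|\le K$ and $U'(t)\ge\frac12K\phi\cdot(0.475t-0.05)$.

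Along this segment, $\phi$ stays in $[\phi_*,2\phi_*]$ for some $\phi_*\ge\phi_0$. Hence $U'\ge K\phi_*/12$ on $[\frac12,1]$ and $U'\ge-K\phi_*/20$ on $[0,\frac12]$. It follows that $U(1)-U(t)\ge\phi_0K(1-t)/60$ for all $t$. Since $K\ge1$,
$$\mathbb P(|\xi_i|<1-\tau)\le\frac{e^{-\phi_0K\tau/60}}{\int_0^1e^{-K(1-t)}dt}\le2Ke^{-\phi_0K\tau/60}.$$
We have $K\tau\ge(\log d)/(2\sqrt c)$ and $dK\le d^A$. For small $c$, a union bound shows that all magnitudes are at least $1-\tau$ with probability at least $\frac34$.

*Step 2: the signs agree within each block.* Condition on such magnitudes, which are all at least $\frac12$. The blocks are then independent, with sign weights $\exp(Jd_bM_b^2)$, where $J\ge\phi_0K/(80\sqrt m)$.

Let $S_+$ and $S_-$ be the sums of the magnitudes carrying each sign in a block. Then $d_bM_b^2=((S_++S_-)^2-4S_+S_-)/d_b$. If $h\le d_b/2$ signs are in the minority, then $4S_+S_-/d_b\ge h(d_b-h)/d_b\ge h/2$.

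There are at most $2d^h$ such configurations, and two aligned ones. The block is therefore unaligned with probability at most $\sum_{h\ge1}(de^{-J/2})^h$. This is at most $1/(4d)$ for small $c$.

*Step 3: symmetry.* With probability at least $\frac12$, all magnitudes are at least $1-\tau$ and all blocks are aligned. In that case $u$ is within $\tau$ of $\mathcal C_m$. Block sign flips preserve $f_0$ and act transitively on $\mathcal C_m$, so the $2^m$ balls have equal mass. $\square$

### A.2 Unified Proof of Theorems 1 and 2

**Lemma 3 (Reduction to Testing).** *Fix $w_0$, and let $w$ be a finitely supported random vector with independent copy $w'$. Suppose that $\mathbb E\langle w,w'\rangle^2\le n^{-2}$, and that always*
$$\|w_0\|+\|w\|\le1,\qquad Z(f_{w_0+w})\ge10Z(f_{w_0}).$$
*Then $N\ge\sigma^2n$, and deterministic noiseless algorithms need at least $n/\lambda^2$ queries.*

*Proof.* The operator $\mathbb E[w\otimes w]$ has Hilbert–Schmidt norm at most $1/n$, and hence operator norm at most $1/n$. Thus $\mathbb Ef_w(u)^2\le1/n$ for every $u$.

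Let $\mathbb P_0$ and $\mathbb P_w$ be the laws of a $T$-query run on $f_{w_0}$ and $f_{w_0+w}$. The chain rule gives $\mathbb E_w\mathrm{KL}(\mathbb P_0\|\mathbb P_w)\le T/(2\sigma^2n)$. The acceptable outputs for the two functions are disjoint, so correctness forces total variation distance at least $\frac12$. By Pinsker's inequality, each divergence is at least $\frac12$. Hence $T\ge\sigma^2n$.

In the deterministic noiseless case, run the algorithm on $f_{w_0}$, and let $P_T$ project onto the span of the features of its queries. Then $\mathbb E\|P_Tw\|^2\le T/n$. If $T\le n/\lambda^2$, some $w$ has $\|P_Tw\|\le1/\lambda$. The admissible vector $w_0+w-P_Tw$ yields the same observations as $w_0$. Its normalizing constant is at least $10/e>3$ times as large, a contradiction. $\square$

**Theorem 1 for $\nu\le1$.** Let $j=\lfloor c'\Psi_-\rfloor$ for a small $c'\le\frac18$. Take $m=d$, $w_0=0$ and $w=g_v$ with $v$ uniform. By (1) and (3),
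$$\log Z(f_w)\ge c_1\lambda j^{-\nu/2}-d\log(8\sqrt j)\ge\log10,$$
because $\lambda j^{-\nu/2}\ge(c')^{-\nu/2}d\log d$. By Lemma 1, Lemma 3 applies with $n=2^j$.

**Theorem 1 for $\nu>1$.** Again let $j=\lfloor c'\Psi_-\rfloor$, and now take $m=8j$. For small $c'$, Lemma 2 supplies $w_0$. Let $w=g_v/2$ with $v$ uniform on $\mathcal C_m$. The ball in Lemma 2 is contained in the ball in (3), so
$$\frac{Z(f_{w_0+w})}{Z(f_{w_0})}\ge2^{-8j-1}\exp\big(\tfrac12c_1\lambda j^{-\nu/2}\big)\ge10.$$
The last step uses $\lambda j^{-\nu/2}\ge(c')^{-(\nu+2)/2}j$. Lemma 3 again applies with $n=2^j$.

**Theorem 2.** Fix a bounded interval $I$ with $\varrho(I)>0$, and take $m=d$, $w_0=0$ and $w=g_v$. Both $\eta$ and $r=\min\{1,\eta/(2\sqrt{s_1})\}$ are independent of $d$. By Lemma 1 and (1), $\log Z(f_w)\ge\lambda\eta/2-d\log(2/r)$. This exceeds $\log10$ when $\lambda/d$ is large enough. Apply Lemma 3 with $n=(d/2j)^{j/2}$. $\square$

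## B Proofs of Upper Bounds

### B.1 Analysis of the Two Batches

**Lemma 4 (Second Batch).** *Given a density $\hat p$ with $\int p_f^2/\hat p\,d\mu\le V$, relative error $\epsilon$ is attained with probability at least $\frac78$ using $O((1+\lambda^2\sigma^2)V\epsilon^{-2})$ queries.*

*Proof.* Draw $u\sim\hat p$, and let $\bar y$ be the mean of $R=\lceil1+\lambda^2\sigma^2\rceil$ queries at $u$. The variable $e^{\lambda\bar y-\lambda^2\sigma^2/(2R)}/\hat p(u)$ has mean $Z$ and second moment at most $eVZ^2$. Average independent copies and apply Chebyshev's inequality. $\square$

For a probability measure $p$, write $\Phi(p)=\int\Phi\,dp$.

**Lemma 5 (First Batch).** *Suppose that every $\Phi(p)$, $p\in\mathcal P$, lies within $\eta\le1$ of a fixed subspace $E$ of dimension $n\ge1$. Then $O((1+\sigma^2)n^6\eta^{-12})$ queries yield $\hat f\in\mathcal H(1)$ such that, with probability at least $\frac78$,*
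$$\sup_{p\in\mathcal P}\Big|\int(f-\hat f)\,dp\Big|\le8\eta.$$

*Proof.* Let $M=\lceil n^2/\eta^4\rceil$ and $\Gamma_t=\mathrm{Id}+\sum_{i\le t}\Phi(p_i)\otimes\Phi(p_i)$. Choose $p_t$ so that $v_t=\langle\Phi(p_t),\Gamma_{t-1}^{-1}\Phi(p_t)\rangle$ is at least half its supremum over $\mathcal P$.

Split the Gram matrix $\mathbf G$ of $\Phi(p_1),\dots,\Phi(p_M)$ along $E$ and $E^\perp$. The first part has rank at most $n$ and trace at most $M$. The second has trace at most $M\eta^2$. By concavity of $\log\det$,
$$\sum_{t\le M}\log(1+v_t)=\log\det(\mathrm{Id}+\mathbf G)\le n\log(1+M)+M\eta^2\le2M\eta^2,$$
where we used $\log(1+M)\le\sqrt M$. Since $v_t\le1$ and $\Gamma_t$ increases, $\langle\Phi(p),\Gamma_M^{-1}\Phi(p)\rangle\le\frac2M\sum_tv_t\le8\eta^2$ for all $p\in\mathcal P$.

Estimate each $\int f\,dp_t$ from $\lceil8M^2(1+\sigma^2)\rceil$ random queries. With probability at least $\frac78$, all errors are at most $M^{-1/2}$. Choose $\hat w$ in the unit ball that matches all estimates to this tolerance, or $\hat w=0$ if none exists. On the good event, with $f=f_w$, we have $\langle w-\hat w,\Gamma_M(w-\hat w)\rangle\le4+4=8$. The Cauchy–Schwarz inequality completes the proof. $\square$

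Now take $\mathcal P=\{p_g:g\in\mathcal H(3)\}$. Jensen's inequality gives
$$\log Z(g)-\log Z(g')\le\lambda\int(g-g')\,dp_g.\tag{4}$$
Applying this with $g'=f$ and $g\in\{2f-\hat f,\hat f\}$, we obtain
$$\int\frac{p_f^2}{p_{\hat f}}\,d\mu=\frac{Z(2f-\hat f)\,Z(\hat f)}{Z(f)^2}\le e^{16\lambda\eta}.$$
Lemmas 4 and 5 therefore give
$$N\le C(1+\sigma^2)\big(n^6\eta^{-12}+\lambda^2e^{16\lambda\eta}\epsilon^{-2}\big).\tag{5}$$

### B.2 Matérn Upper Bound (Proof of Theorem 3)

We exhibit one subspace for each term of $\Psi$. Since $\|\Phi(p)\|\le1$, any $\eta>1$ below may be replaced by $1$.

For $s_0\ge1$, split $\Phi=\Phi^\le+\Phi^>$ according to whether $s\le s_0$. We claim that every $\Phi^\le(u)$, and hence every average of these vectors, lies within $2/\lambda$ of a fixed subspace with
$$\log n\le C(s_0+\log d)\log d.\tag{6}$$
First discard the degrees above $J=\lceil e^2s_0+2\log\lambda\rceil$. By the Poisson tail bound, the squared error is at most $(es_0/J)^J\le\lambda^{-2}$. Next, in the factor $e^{-s|u|^2/2}$, round $|u|^2$ up to a multiple of $1/(\lambda s_0)$. This adds error at most $1/\lambda$. The resulting vectors span a space of dimension at most $(\lambda s_0+2)(d+1)^J$, proving (6).

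We also need a modulus of continuity. For $|u-v|\le r\le1$, (2) gives
$$\|\Phi(u)-\Phi(v)\|^2\le\int\min\{2,sr^2\}\,\varrho(ds)\le\begin{cases}Cr^{2\alpha},&\nu\ne1,\\Cr^2\log(e/r),&\nu=1.\end{cases}\tag{7}$$

**The term $K^{2/\alpha}$.** Let $L=\log d$ if $\nu=1$, and $L=1$ otherwise. Set $r=\min\{1,(K\sqrt L)^{-1/\alpha}\}$. By (7), for $g\in\mathcal H(3)$, the function $\lambda g$ varies by at most $Cd$ on $\mathbb B(u,r)\cap Q$. The lower bound in (1) then gives $p_g(u)\le(C'/r)^d$ for all $u$.

By the upper bound in (1), every ball of radius $r'=r/(3eC')$ centered in $Q$ has $p_g$-mass at most $e^{-d}$. Take $s_0=1+4(r')^{-2}\log\lambda$. For independent $u,v\sim p_g$ and large $d$,
$$\|\Phi^>(p_g)\|^2\le\mathbb E\,e^{-s_0|u-v|^2/2}\le e^{-d}+\lambda^{-2}\le2\lambda^{-2}.$$
Thus we may take $\eta=4/\lambda$, with $\log n\le C(1+K^{2/\alpha})\log^3d$.

**The term $\lambda^{2/(\nu+2)}$.** Take $s_0=\lambda^{2/(\nu+2)}$. By (2), $\|\Phi^>(u)\|\le Cs_0^{-\nu/2}=Cs_0/\lambda$. Thus we may take $\eta=Cs_0/\lambda$, with $n$ as in (6).

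**The term $d$.** The cube has an $r$-net of size $\lceil1/r\rceil^d$. Take $r=\lambda^{-2/\alpha}$, and use the span of the features of the net. By (7), we may take $\eta=C/\lambda$, with $\log n\le Cd\log d$.

Substituting the best of these three choices into (5) proves the theorem. $\square$

### B.3 Moment Bounds Under Product Measures

In this subsection and the next, the kernel is any Gaussian mixture and all constants are absolute. Call a product measure $\pi$ on $Q$ *spread* if $\sum_i\mathrm{Var}_\pi(u_i)\ge\frac14$. For $\mu$, this sum is $\frac13$.

**Lemma 6 (Near-Additivity).** *Let $\pi$ be spread and $f\in\mathcal H(1)$. Define*
$$f^{\ge2}=f-\mathbb E_\pi f-\sum_i\big(\mathbb E_\pi[f\mid u_i]-\mathbb E_\pi f\big).$$
*Then $\|f^{\ge2}\|_{L^q(\pi)}\le Cq/d$ for all $q\ge2$.*

*Proof.* We first record a scalar inequality. For $x\in\mathbb C$ and a complex mean-zero $Y$ with $|Y|\le b$,
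$$\|x+Y\|_q^2\le|x|^2+3qb^2.\tag{8}$$
If $|x|^2\le qb^2$, this follows from the triangle inequality. Otherwise, put $\Lambda=|x|^2+b^2$, so that $|x+Y|^2\le\Lambda\exp(2\,\mathrm{Re}(\bar xY)/\Lambda)$. Hoeffding's lemma then gives $\|x+Y\|_q^2\le\Lambda e^{qb^2/\Lambda}\le\Lambda+2qb^2$.

*Step 1: reduction to one scale.* Since $\int\|w(s)\|\varrho(ds)\le\|w\|$, Minkowski's inequality reduces the lemma to a bound for a single SE kernel, uniform in $s$. We may then write $f=\langle w,\bigotimes_i\varphi(u_i)\rangle$, where $\|w\|\le1$ and $\varphi$ is the one-dimensional feature map. Put
$$t=\min\{s/d,1\},\quad\bar s=td,\quad\bar\varphi_i=\mathbb E\varphi(u_i),\quad\psi_i=\varphi(u_i)-\bar\varphi_i,\quad\beta_i=\|\bar\varphi_i\|^2.$$
The one-dimensional kernel takes values in $[1-2t,1]$, so
$$\|\psi_i\|^2\le4t,\qquad|\langle\psi_i,\bar\varphi_i\rangle|\le2t,\qquad\beta_i\ge1-2t.\tag{9}$$
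Also, $1-e^{-s(y-y')^2/2}\ge\bar s(y-y')^2/5$ whenever $|y-y'|\le2/\sqrt d$. Since $\pi$ is spread,
$$\sum_i(1-\beta_i)\ge\bar s/10.\tag{10}$$

*Step 2: tensorization.* For $z\in\mathbb C$, let $T_zf=\langle w,\bigotimes_i(\bar\varphi_i+z\psi_i)\rangle=\sum_jz^jf^{(j)}$. Then $f^{\ge2}=\sum_{j\ge2}f^{(j)}$. With $\gamma=10^{-3}$, we claim that
$$\|T_zf\|_q\le e^{-\bar s/40}\qquad\text{if }|z|\ge1\text{ and }q|z|^2t\le\gamma.\tag{11}$$
In this range $\beta_i\ge\frac12$. For a complex unit vector $v$, let $x=|\langle v,\bar\varphi_i\rangle|/\sqrt{\beta_i}$. Decomposing $v$ along $\bar\varphi_i$ and using (9) gives $|\langle v,\psi_i\rangle|^2\le16t^2x^2+8t(1-x^2)$. By (8),
$$\|\langle v,\bar\varphi_i+z\psi_i\rangle\|_q^2\le(\beta_i+48\gamma t)x^2+24\gamma(1-x^2)\le\beta_i+t/20.$$
These bounds multiply over independent tensor factors: apply one factor's bound conditionally, use the triangle inequality in $L^{q/2}$, and induct. By (10), their product is at most $e^{-\bar s/20}$. This proves (11).

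*Step 3: the case $4qt\le\gamma$.* Apply Cauchy's coefficient formula on the circle of radius $R=\sqrt{\gamma/(qt)}\ge2$. It gives $\|f^{(j)}\|_q\le R^{-j}e^{-\bar s/40}$, so
$$\|f^{\ge2}\|_q\le\frac{2q\bar s}{\gamma d}e^{-\bar s/40}\le Cq/d.$$

*Step 4: the case $4qt>\gamma$.* We bound $f$, $f^{(0)}$ and $f^{(1)}$ separately. Recall that $|f|\le1$.

If $8t\le\gamma$, apply (11) with $z=1$ and exponent $q'=\gamma/(4t)\in[2,q)$. This gives $\mathbb E|f|^q\le\mathbb E|f|^{q'}\le e^{-\gamma d/160}$. If $8t>\gamma$, the same bound follows from
$$\mathbb Ef^2\le\big(\mathbb E\,k(u,u')^2\big)^{1/2}\le\Big(\prod_i\beta_i\Big)^{1/2}\le e^{-\bar s/20},$$
where $u,u'\sim\pi$ are independent. In both cases, $|f^{(0)}|\le\|f\|_q\le e^{-\gamma d/(160q)}\le Cq/d$.

Finally, $f^{(1)}=\sum_if_i(u_i)$ with $f_i=\langle w,X_i\rangle$, where $X_i$ has factor $\psi_i$ in position $i$ and $\bar\varphi_h$ in each other position $h$. By (9) and (10), for every $u$, the Gram matrix of the $X_i$ has absolute row sums at most $4(t+dt^2)e^{2-\bar s/10}$. Since $\bar s>\gamma d/(4q)$,
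$$\sum_i\|f_i\|_\infty^2\le\frac{4(\bar s+\bar s^2)}de^{2-\bar s/10}\le\frac C{d\bar s}\le\frac{Cq}{d^2}.$$
The $f_i$ are independent and centered, so Hoeffding's inequality gives $\|f^{(1)}\|_q\le Cq/d$. $\square$

### B.4 Polynomial Upper Bound (Proof of Theorem 4)

For bounded $d$, apply Lemma 4 with $\hat p=\mu$ and $V=e^{2\lambda}$. Assume from now on that $d$ is large, and put $\zeta=d^{-6}$.

**Estimating conditional means.** Let $F_i^\pi(y)=\mathbb E_\pi[f\mid u_i=y]$. For spread $\pi$, (10) gives
$$|F_i^\pi(y)-F_i^\pi(y')|\le\sup_s\min\{\sqrt s|y-y'|,2\}\,e^{1-\bar s/20}\le C|y-y'|+6e^{-d/20}.$$
Divide each axis into $d^8$ equal intervals, and estimate $\lambda F_i^\pi$ at their midpoints by Monte Carlo. With $(1+\lambda^2\sigma^2)\,\mathrm{poly}(d)$ queries, we obtain step functions satisfying $\|h_i-\lambda F_i^\pi\|_\infty\le\zeta$ for all $i$, except with probability $d^{-8}$.

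**Coordinate ascent.** Start from $\pi=\mu$. In each round, compute the $h_i$ and set $\pi_i^+\propto e^{h_i}$. If $\mathrm{KL}(\pi_i\|\pi_i^+)>3\zeta$ for some $i$, replace that one factor by $\pi_i^+$ and repeat. Otherwise, stop and output $\pi^+=\bigotimes_i\pi_i^+$. Abort after $d^7$ rounds.

While the estimates are accurate, each replacement increases
$$\mathcal L(\pi)=\lambda\mathbb E_\pi f-\mathrm{KL}(\pi\|\mu)$$
by at least $\mathrm{KL}(\pi_i\|\pi_i^+)-2\zeta>\zeta$. Since $\mathcal L(\mu)\ge-\lambda$ and $\mathcal L\le\lambda$, there are at most $2c_0d^7$ replacements. Moreover, $\mathrm{KL}(\pi\|\mu)\le2\lambda$ throughout.

Pinsker's inequality now gives $\sum_i\mathrm{TV}(\pi_i,\mu_i)\le\sqrt{c_0}\,d$. Changing a factor by $\Delta$ in total variation changes its variance by at most $4\Delta/d$. For small $c_0$, the variances therefore sum to at least $0.3$, and every iterate is spread. By induction and a union bound, the procedure stops with all estimates accurate with probability at least $1-1/d\ge\frac78$.

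**Quality of the output.** At termination, $\mathrm{TV}(\pi,\pi^+)\le\sqrt{3d\zeta/2}$. Hence $\pi^+$ is spread, and
$$\|h_i-\lambda F_i^{\pi^+}\|_\infty\le\zeta+2\lambda\sqrt{3d\zeta/2}\le1/d.$$
Thus $p_f/\pi^+\propto\exp(\lambda f^{\ge2}+\omega)$ for some $|\omega|\le1$, where $f^{\ge2}$ is taken under $\pi^+$. Since $f^{\ge2}$ has mean zero, Jensen's inequality and Lemma 6 give, for small $c_0$,
$$\int\frac{p_f^2}{\pi^+}\,d\mu\le e^4\,\mathbb E_{\pi^+}e^{2\lambda f^{\ge2}}\le e^4\Big(1+\sum_{q\ge2}\frac{(2Cc_0q)^q}{q!}\Big)\le2e^4.$$
Lemma 4 completes the query bound. Every density used is a product of step functions with $d^8$ steps, which gives the running time. $\square$

## C Further Comparison to Existing Work

**The cost of uniform approximation.** The upper bounds of Cai and Scarlett (2024) require $\|f-\hat f\|_\infty=O(1/\lambda)$. Such a surrogate determines the optimal value to accuracy $O(1/\lambda)$. By (3), it then distinguishes $0$ from $f_{g_v}$, where $m=d$ and $j=\lfloor c\min\{\lambda^{2/\nu},d\}\rfloor$. When $j\ge1$, the proof of Lemma 3 shows that this takes at least $\sigma^22^j$ queries.

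For $\nu\le2$, fixed $\sigma>0$ and $\lambda=c_0d$, uniform approximation therefore needs $e^{\Omega(d)}$ queries. Theorem 4 estimates $Z$ in polynomial time at the same temperature.

**Constant length scale.** If $l$ stays fixed as $d$ grows, the problem passes abruptly from trivial to exponentially hard.

**Proposition 5.** *Fix $\nu$, $l$ and $\gamma\in(0,\frac12)$. If $\lambda B\le(\frac12-\gamma)d\log d$, then $Z(f)\to1$ uniformly on $\mathcal H(B)$ as $d\to\infty$. If $\lambda B\ge(\frac12+\gamma)d\log d$, then $N\ge(\sigma/B)^2e^{\Omega(d)}$.*

*Proof.* Take $B=1$. Here $\varrho$ is the law of $\theta_0d/G$ for a constant $\theta_0$.

For the first claim, let $r=d^{(\gamma-1)/2}$. When $|u-v|\ge r$,
$$k(u,v)\le\mathbb P(G>d^{\gamma/2})+e^{-\theta_0d^{\gamma/2}/2}=o(\lambda^{-2}).$$
By (1), every density $p\le2e^\lambda$ therefore satisfies $\|\Phi(p)\|^2\le2e^\lambda(3r)^d+o(\lambda^{-2})=o(\lambda^{-2})$. Taking $g=0$ and $g'=f$ in (4) gives $\log Z(f)\ge-o(1)$, so $p_f\le2e^\lambda$ for large $d$. Taking $g=f$ and $g'=0$ then gives $\log Z(f)\le o(1)$.

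For the second claim, fix a small $\delta\le\frac18$. Apply Lemma 1 with $m=d$, $j=\lfloor\delta d\rfloor$ and $I=[2\delta d,d/\delta]$. As $d\to\infty$, $\eta^2$ tends to $\mathbb P(\theta_0\delta\le G\le\theta_0/(2\delta))$, which approaches $1$ as $\delta\to0$. On $\mathbb B(v,\delta/\sqrt d)$ we have $f_{g_v}\ge\eta-\sqrt\delta$. For small enough $\delta$, (1) gives
$$\log Z(f_{g_v})\ge\lambda(\eta-\sqrt\delta)-\tfrac12d\log d-d\log(2/\delta)\to\infty.$$
Lemma 3 applies with $w_0=0$ and $n=2^j$. $\square$
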